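# A short proof of Küfer's asymptotic expansion for the expected number of pivot steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear program with constraints $a_i^Tx\le 1$, where $a_1,\dots,a_m$ are independent and uniform on the unit sphere of $\mathbb R^n$. For fixed $n\ge 3$ and $m\to\infty$, Küfer obtained a complete asymptotic expansion of the expected number of pivot steps in phase II of the shadow vertex algorithm with isotropic random objectives. We give a short, self-contained proof of his theorem, including the rationality of the normalized coefficients and the values of the first two, and we correct a misprint in the normalizing factor. The proof rests on one observation: weighting $n-1$ of the data points by the volume they span gives them the Gram matrix of uniform points on the sphere in $\mathbb R^{n+1}$. The constants that the original proof determines indirectly thus become moments of a random walk.

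**Keywords:** Linear programming, shadow vertex algorithm, asymptotic expansion, random Gram matrix, Dirichlet random walk

**Mathematical subject classification:** *Primary:* 90C05 *Secondary:* 60D05, 52A22

## 1 Introduction

The simplex method can need exponentially many steps, as Klee and Minty [7] showed, but it rarely does so in practice. Borgwardt [3,4] explained this for the shadow vertex algorithm by bounding the mean number of steps polynomially under rotation invariant data. His model consists of the problems

$$\max_{x\in X}u^Tx,\qquad X:=\{x\in\mathbb R^n\mid a_i^Tx\le 1,\ i=1,\dots,m\},\qquad m\ge n. \tag{1}$$

Phase II of the algorithm starts at a vertex that is optimal for an auxiliary objective $\bar u$, and follows the optimal vertex while the objective moves from $\bar u$ to $u$.

The steps are counted on the polar polytope $Y:=conv(0,a_1,\dots,a_m)$. For an $n$-element index set $I$ put $Y_I:=conv(a_i\mid i\in I)$. For non-degenerate data, the number of pivot steps is

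$$s_{u,\bar u}:=\#\{I\mid Y_I\text{ is a facet of }Y,\ \ cone(u,\bar u)\cap Y_I\neq\emptyset,\ \ \mathbb R^+u\cap Y_I=\emptyset\},$$

see [4] and [8, (3), (4)]. We take this as the definition. Throughout the paper, $n\ge3$ and the vectors $a_1,\dots,a_m,u,\bar u$ are independent and uniform on the unit sphere $\mathcal S^{n-1}$. Since only the directions of $u$ and $\bar u$ matter, this covers all spherically symmetric objectives. We study $\bar s_{n,m}:=\mathbf E(s_{u,\bar u})$, which is a quarter of the expected number of shadow vertices of $X$.

Borgwardt [2] showed that $\bar s_{n,m}$ has the order $m^{1/(n-1)}$ for fixed $n$, and later [5] proved an upper bound of order $n^2m^{1/(n-1)}$ for all rotation invariant distributions. Küfer [8] refined the asymptotic result to an expansion of arbitrary length.

To state it, let $\omega_j:=2\pi^{j/2}/\Gamma(j/2)$ and $x!:=\Gamma(x+1)$, let $\mathrm B$ be the beta function, and put

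$$\nu:=\frac{n^2-2n}{2},\qquad \kappa:=\frac{n^2-n-2}{2},\qquad \delta:=\frac{\omega_{n-1}}{(n-1)\,\omega_n},\qquad \varepsilon_k:=\frac{2k-1}{n-1}. \tag{2}$$

**Theorem 1 (Küfer)** *There are quotients $R_0,R_1,\dots$ of polynomials with integer coefficients such that, for data uniform on the sphere, fixed $n\ge3$, fixed $N\ge0$ and $m\to\infty$,*

$$\bar s_{n,m}=\sum_{k=0}^N C_k(n)\,\frac{m!}{(m+\varepsilon_k)!}+\mathcal O\big(m^{-(2N+1)/(n-1)}\big), \tag{3}$$

*where $C_k(n)=R_k(n)D_k(n)$ and*

$$D_k(n):=\frac{(n-1+\varepsilon_k)!}{(n-1)!}\;\delta^{-\varepsilon_k}\;\frac{(n-1)\,\omega_n^2}{2\pi\,\omega_{n-1}^2}\;\frac{\mathrm B(\frac12,\kappa)}{\mathrm B(\frac12,\nu)}. \tag{4}$$

*The first two quotients are*

$$R_0(n)=\frac{(n-1)^2}{2}\,\frac{n^2-n-2}{n(n-2)},\qquad R_1(n)=-\frac{(n-1)^2}{4}\,\frac{(n^2-n-2)(n^4-n^3-n^2+3n-3)}{n(n+1)(n^2-n-1)(n^2-2n+2)}. \tag{5}$$

In particular,

$$C_0(3)=\frac{16}{3\pi^{3/2}},\qquad C_1(3)=-\frac{68}{5\pi^{3/2}}.$$

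Formula (9) of the preprint [8] has $\mathrm B(\frac12,\nu-1)$ where (4) has $\mathrm B(\frac12,\nu)$. This is a misprint. Equations (41), (63) and (65) of [8] lead to (4), and the value of $C_0(3)$ stated in [8] is the one above, whereas the printed formula gives half of it. The value of $C_1(3)$ stated there must be doubled for the same reason. The two versions of $D_k$ differ by the factor $(n^2-2n-1)/(n^2-2n-2)$, so the rationality assertion is the same for both.

As in [8], the sign of $R_1$ gives an upper bound.

**Corollary 1** *For each fixed $n\ge3$ and all sufficiently large $m$, we have $\bar s_{n,m}\le C_0(n)\,m^{1/(n-1)}$.*

The only earlier proof of Theorem 1 that we know is Küfer's. It applies the Blaschke–Petkantschin formula twice and arrives at an expansion with an infinite sequence of unknown constants. To find them, it introduces a second functional whose mean is known from Wendel's theorem [13]. That functional is expanded in turn, by a signed dissection of simplices and two more Blaschke–Petkantschin transformations. A comparison of the two series then yields a triangular system for the constants.

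We compute the constants directly. The spherical angle of a simplex contains the factor $\sqrt{\det M}$, where $M$ is the Gram matrix of the vertices. Absorbing this factor into the distribution of $M$ raises the dimension of the sphere by one, and what remains is a power of the length of a random walk with independent directions. The second functional, Wendel's theorem, the dissection and the triangular system are not needed. Of integral geometry, only the change of variables for two points in a plane remains.

The reduction (8) goes back to Borgwardt [4], and the final passage to beta integrals follows [8]. The density (20) is the classical law of a sample correlation matrix [11, Chapter 5]. The independence of size and shape of a random inscribed simplex, and the link between volume weights and dimension, come from Miles [10] and Ruben and Miles [12]; see also [6] and [1, Lemma 5]. The moment formula (19) is equivalent to a special case of a theorem of Letac and Piccioni [9, Theorem 1]. Our contribution is the combination of these facts in Lemma 1. We prove each of them in the form in which it is used.

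## 2 An expansion in terms of the moments of a random walk

We write $(x)_k:=x(x+1)\cdots(x+k-1)$, and $[z^k]f$ for the coefficient of $z^k$ in a power series $f$. Recall that for $1\le j<\ell$ the orthogonal projection $w$ of a uniform point of $\mathcal S^{\ell-1}$ onto a $j$-dimensional subspace has the density

$$\frac{\omega_{\ell-j}}{\omega_\ell}\,(1-\|w\|^2)^{(\ell-j-2)/2},\qquad \|w\|<1. \tag{6}$$

Hence a data point lies beyond a given hyperplane at distance $h$ from the origin with probability

$$G(h)=(n-1)\,\delta\int_h^1(1-t^2)^{(n-3)/2}\,\mathrm dt. \tag{7}$$

Let $h$ now be the distance from the origin to the affine hull of $a_1,\dots,a_n$. Given these $n$ points, their convex hull is a facet of $Y$ with probability $(1-G(h))^{m-n}$. The other two conditions in the definition of $s_{u,\bar u}$ say that the segment from $u$ to $\bar u$ starts outside $K:=cone(a_1,\dots,a_n)$ and meets $K$. In that case it almost surely enters $K$ through exactly one of the $n$ facets of $K$.

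Put $H:=span(a_1,\dots,a_{n-1})$, and let $W$ be the fraction of the unit sphere of $H$ that lies in $cone(a_1,\dots,a_{n-1})$. With probability $\frac14$, the point $\bar u$ lies on the same side of $H$ as $a_n$ and $u$ lies on the other side. Given this event, the direction of the point where the segment crosses $H$ is uniform in $H$, by rotation invariance. So the segment enters $K$ through $cone(a_1,\dots,a_{n-1})$ with probability $W/4$. Summing over all index sets and facets, we get

$$\bar s_{n,m}=\frac n4\binom mn\,\mathbf E\big(W\,(1-G(h))^{m-n}\big). \tag{8}$$

The random walk that governs $W$ is

$$v:=\lambda_1b_1+\dots+\lambda_{n-1}b_{n-1},$$

where $b_1,\dots,b_{n-1}$ are uniform on $\mathcal S^n\subset\mathbb R^{n+1}$, the vector $\lambda$ is uniform on the simplex $\{\lambda_i\ge0,\ \sum\lambda_i=1\}$, and all of these are independent. We define

$$J_k:=\frac{(\nu+\frac32)_k}{(\nu)_k}\,\mathbf E\big((1-\|v\|^2)^k\big) \tag{9}$$

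and

$$A(t):=\sqrt{1-t}\;\sum_{k=0}^\infty\frac{(\frac{n-1}2)_k}{k!}\,J_k\,t^k=:\sum_{k=0}^\infty\alpha_kt^k. \tag{10}$$

Let $p$ be the point of the affine hull of $a_1,\dots,a_{n-1}$ nearest to the origin. Then $\tau:=1-\|p\|^2$ is the squared circumradius of these points.

**Lemma 1** *The series (10) converges for $|t|<1$. For every measurable $\varphi\ge0$,*

$$\mathbf E\big(W\varphi(\tau)\big)=\frac{\delta^{n-2}}{2\,\mathrm B(\frac32,\nu)}\int_0^1\varphi(t)\,t^{\nu-1}A(t)\,\mathrm dt. \tag{11}$$

Averaging over the last point $a_n$ only multiplies each $\alpha_k$ by an explicit factor. Put

$$P(z):=\sum_{k=0}^\infty\alpha_k\,\frac{\nu}{\nu+k}\,\frac{(\kappa+1)_k}{(\kappa+\frac12)_k}\,z^k,\qquad |z|<1. \tag{12}$$

**Lemma 2** *Regard $z=1-h^2$ as a function of $x=G(h)\in(0,\frac12)$. For all $m\ge n\ge3$,*

$$\bar s_{n,m}=\gamma\,n\binom mn\int_0^{1/2}(1-x)^{m-n}\,\delta^{n-1}z^\nu P(z)\,\mathrm dx, \tag{13}$$

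*where the integrand is non-negative and*

$$\gamma:=\frac{\kappa\,\mathrm B(\frac12,\kappa)}{4\pi(n-1)\,\delta^2\,\nu\,\mathrm B(\frac32,\nu)}=R_0(n)\,\frac{(n-1)\,\omega_n^2}{2\pi\,\omega_{n-1}^2}\,\frac{\mathrm B(\frac12,\kappa)}{\mathrm B(\frac12,\nu)}. \tag{14}$$

In (14), $R_0$ is the function given in (5), and the second equality follows from $\mathrm B(\frac32,\nu)=\mathrm B(\frac12,\nu)/(n-1)^2$. Both lemmata are proved in Section 4.

We now expand (13). By (7), $\mathrm dx/\mathrm dz=\frac{n-1}2\,\delta\,z^{(n-3)/2}(1-z)^{-1/2}$. Therefore

$$x=\delta\,z^{(n-1)/2}\,T(z),\qquad T(z):=\sum_{j=0}^\infty\frac{(\frac12)_j}{j!}\,\frac{n-1}{n-1+2j}\,z^j. \tag{15}$$

The variable $y:=(x/\delta)^{2/(n-1)}=z\,T(z)^{2/(n-1)}$ is an analytic function of $z$ with derivative $1$ at $z=0$. So $(z/y)^\nu P(z)$ has a power series $\sum\rho_ky^k$ that converges near $y=0$. Since $2(\nu+k)/(n-1)=n-1+\varepsilon_k$, this means that for small $x>0$

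$$\delta^{n-1}z^\nu P(z)=\sum_{k=0}^\infty\rho_k\,\delta^{-\varepsilon_k}\,x^{n-1+\varepsilon_k}. \tag{16}$$

Cauchy's formula and the identity $\mathrm dy/y=\mathrm dz/\big(z\,T(z)\sqrt{1-z}\big)$ give

$$\rho_k=\frac1{2\pi i}\oint\Big(\frac zy\Big)^{\nu}\frac{P(z)}{y^k}\,\frac{\mathrm dy}y=[z^k]\ \frac{P(z)}{\sqrt{1-z}\;T(z)^{\,n+\varepsilon_k}}. \tag{17}$$

Each power in (16) is integrated by

$$n\binom mn\int_0^1(1-x)^{m-n}x^{n-1+\varepsilon_k}\,\mathrm dx=\frac{(n-1+\varepsilon_k)!}{(n-1)!}\,\frac{m!}{(m+\varepsilon_k)!}. \tag{18}$$

Choose $x_0\in(0,\frac12)$ so small that, on $(0,x_0]$, cutting off (16) after the term $k=N$ leaves an error $\mathcal O(x^{n-1+\varepsilon_{N+1}})$. By (18), this error contributes $\mathcal O(m^{-\varepsilon_{N+1}})$ to (13). The function $z^\nu P(z)$ is integrable over $0<x<\frac12$, by Lemma 2 with $m=n$. Hence the range $x>x_0$ contributes only $\mathcal O(m^n(1-x_0)^m)$, both to (13) and to (18). Comparing (14) and (18) with (4), we obtain the expansion (3) with

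$$R_k(n)=R_0(n)\,\rho_k,$$

where $\rho_0=1$.

## 3 The evaluation of the coefficients

It remains to show that $\rho_k$ is rational in $n$ and to compute $\rho_1$.

Fix a unit vector $e\in\mathbb R^{n+1}$. By (6), the odd moments of $e^Tb_1$ vanish and the moment of order $2j$ is

$$\mu_j:=\frac{(\frac12)_j}{(\frac{n+1}2)_j}.$$

The distribution of $v$ is rotation invariant, so $\mathbf E((e^Tv)^{2j})=\mu_j\,\mathbf E(\|v\|^{2j})$. On the other hand, we can expand $(e^Tv)^{2j}$ by the multinomial theorem and use Dirichlet's integral

$$\mathbf E\Big(\prod_i\lambda_i^{k_i}\Big)=\frac{\prod_i k_i!}{(n-1)_{k_1+\dots+k_{n-1}}}.$$

The factorials $k_i!$ cancel, and we are left with

$$\mathbf E(\|v\|^{2j})=\frac{(2j)!}{\mu_j\,(n-1)_{2j}}\;[z^j]\Big(\sum_{i=0}^\infty\mu_iz^i\Big)^{n-1}. \tag{19}$$

If $f(0)=1$, then $[z^k]f^c$ is a polynomial over $\mathbb Q$ in $c$ and the coefficients of $f$. So (19), (9), (10), (12) and (17) show in turn that the moments of $\|v\|^2$, the $J_k$, the $\alpha_k$, the coefficients of $P$ and the $\rho_k$ belong to $\mathbb Q(n)$. None of the denominators involved vanishes for $n\ge3$. This proves the assertion on the $R_k$, and the same five formulae give every $R_k$ explicitly.

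For $j=1$, formula (19) reads $\mathbf E(\|v\|^2)=2/n$. Hence

$$J_1=\frac{2\nu+3}{2\nu}\cdot\frac{n-2}n=\frac{n^2-2n+3}{n^2},\qquad \alpha_1=\frac{(n-1)J_1-1}2=\frac{n^3-4n^2+5n-3}{2n^2}.$$

Since $T'(0)=\frac{n-1}{2(n+1)}$, formula (17) yields

$$\begin{aligned}
\rho_1&=\alpha_1\,\frac{\nu}{\nu+1}\,\frac{\kappa+1}{\kappa+\frac12}+\frac12-\Big(n+\frac1{n-1}\Big)\frac{n-1}{2(n+1)}\\[1mm]
&=\frac{(n-1)(n-2)(n^3-4n^2+5n-3)}{2(n^2-2n+2)(n^2-n-1)}-\frac{n(n-2)}{2(n+1)}\\[1mm]
&=-\frac{(n-2)(n^4-n^3-n^2+3n-3)}{2(n+1)(n^2-n-1)(n^2-2n+2)}.
\end{aligned}$$

Multiplication by $R_0(n)$ gives the value of $R_1(n)$ in (5). This completes the proof of Theorem 1.

The case $n=3$ allows a direct check of the constants. There $\tau$ is uniform on $(0,1)$ and $W=\frac1\pi\arcsin\sqrt\tau$. So (11) holds with $A(t)=\arcsin(\sqrt t)/\sqrt t=1+t/6+\dots$, in agreement with $\alpha_0=1$ and $\alpha_1=\frac16$.

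To prove Corollary 1, take $N=1$ in (3) and note that $C_1(n)<0$. For $n\ge4$ we use $m!/(m+\varepsilon)!=m^{-\varepsilon}(1+\mathcal O(m^{-1}))$ and get

$$\bar s_{n,m}-C_0(n)\,m^{1/(n-1)}\sim C_1(n)\,m^{-1/(n-1)}.$$

For $n=3$ we have $m!/(m-\frac12)!=m^{1/2}+\frac18m^{-1/2}+\mathcal O(m^{-3/2})$. So the same relation holds with $C_1(3)$ replaced by $C_1(3)+\frac18C_0(3)$, which is also negative.

## 4 Proofs of the two lemmata

### 4.1 Proof of Lemma 1

Put $d:=n-1$. Let $\mathcal E$ be the set of positive definite $d\times d$ matrices with unit diagonal. With the entries above the diagonal as coordinates, $\mathcal E$ is a bounded, open, convex set of dimension $\binom d2$.

*Step 1: the Gram matrix.* For $\ell>d$, the Gram matrix $M$ of $d$ independent uniform points of $\mathcal S^{\ell-1}$ has on $\mathcal E$ the density

$$g_\ell\,(\det M)^{(\ell-d-1)/2},\qquad g_\ell:=\prod_{j=1}^{d-1}\frac{\omega_{\ell-j}}{\omega_\ell}. \tag{20}$$

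To see this, fix the first $j$ points, with Gram matrix $M_j$, and let $w$ be the projection of the next point onto their span. The $j$ new scalar products are the image of $w$ under a linear map of absolute determinant $\sqrt{\det M_j}$, and $1-\|w\|^2=\det M_{j+1}/\det M_j$. By (6), their conditional density is

$$\frac{\omega_{\ell-j}}{\omega_\ell}\;\frac{(\det M_{j+1})^{(\ell-j-2)/2}}{(\det M_j)^{(\ell-j-1)/2}}.$$

The product over $j=1,\dots,d-1$ telescopes to (20).

The exponent in (20) is $0$ for $\ell=n$ and $\frac12$ for $\ell=n+1$. Write $\mathbf E^*$ for expectations in which $M$ is the Gram matrix of $b_1,\dots,b_d$ instead of $a_1,\dots,a_d$. Then, for every measurable $f\ge0$,

$$\mathbf E\big(\sqrt{\det M}\,f(M)\big)=\frac{g_n}{g_{n+1}}\,\mathbf E^*\big(f(M)\big),\qquad \frac{g_n}{g_{n+1}}=\frac{\omega_2}{\omega_n}\Big(\frac{\omega_{n+1}}{\omega_n}\Big)^{n-2}=\frac{(2\pi)^{n-1}\delta^{n-2}}{\omega_n}. \tag{21}$$

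The last equality uses $\omega_{n+1}=2\pi\omega_{n-1}/(n-1)$.

*Step 2: the angle.* The part of $cone(a_1,\dots,a_d)$ inside the unit ball has $d$-dimensional volume $W\omega_d/d$. It is the image of $\{\xi\ge0\mid\xi^TM\xi\le1\}$ under the map $\xi\mapsto\sum\xi_ia_i$, which multiplies volumes by $\sqrt{\det M}$. Substituting $\xi=r\lambda$ with $\lambda$ in the simplex, we see that this set has volume $\frac1{d!}\,\mathbf E_\lambda\big((\lambda^TM\lambda)^{-d/2}\big)$, where $\mathbf E_\lambda$ averages over $\lambda$ only. Thus

$$W=\frac{\sqrt{\det M}}{(n-2)!\;\omega_{n-1}}\;\mathbf E_\lambda\big((\lambda^TM\lambda)^{-d/2}\big). \tag{22}$$

The number $\tau$ is a function of $M$, because $1-\tau=\min\{\xi^TM\xi\mid\sum\xi_i=1\}$. Under $\mathbf E^*$ we have $\lambda^TM\lambda=\|v\|^2$. Finally, $(n-2)!\,\omega_{n-1}\omega_n=2(2\pi)^{n-1}$ by the duplication formula. So (21) and (22) give

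$$\mathbf E\big(W\varphi(\tau)\big)=\tfrac12\,\delta^{n-2}\;\mathbf E^*\big(\|v\|^{-d}\,\varphi(\tau)\big). \tag{23}$$

*Step 3: size and shape.* Let $p$ now be the point of the affine hull of $b_1,\dots,b_d$ nearest to the origin. Then $b_i=p+\sqrt\tau\,c_i$, where the $c_i$ are unit vectors orthogonal to $p$ that span a space of dimension $d-1$. Their Gram matrix $M_0$ is singular, and with $\mathbf 1:=(1,\dots,1)^T$ we have

$$M=(1-\tau)\,\mathbf 1\mathbf 1^T+\tau M_0. \tag{24}$$

Keeping the $c_i$ and the direction of $p$ fixed, we may give $\tau$ any value in $(0,1)$, and the $b_i$ remain linearly independent unit vectors. Hence the ray from $\mathbf 1\mathbf 1^T$ through $M$ meets the convex set $\mathcal E$ exactly in the open segment that ends at $M_0$. In other words, $(\tau,M_0)$ are polar coordinates on $\mathcal E$ with centre $\mathbf 1\mathbf 1^T$. Lebesgue measure on $\mathcal E$ is therefore the product of $\tau^{\binom d2-1}\mathrm d\tau$ and a measure in $M_0$.

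The simplex $conv(0,b_1,\dots,b_d)$ has volume $\sqrt{\det M}/d!$. Its height is $\sqrt{1-\tau}$, and its base is congruent to $\sqrt\tau\,conv(c_1,\dots,c_d)$. So $\sqrt{\det M}$ equals $\sqrt{1-\tau}\;\tau^{(d-1)/2}$ times a function of $M_0$. Now $\binom d2+\frac{d-1}2=\nu$. By (20) with $\ell=n+1$, it follows that under $\mathbf E^*$ the variable $\tau$ is independent of $M_0$ and has the density

$$\frac{t^{\nu-1}\sqrt{1-t}}{\mathrm B(\frac32,\nu)},\qquad 0<t<1.$$

In particular, $\mathbf E^*(\tau^k)=(\nu)_k/(\nu+\frac32)_k$.

By (24), we have $1-\|v\|^2=\tau U$, where $U:=1-\|\sum\lambda_ic_i\|^2=1-\lambda^TM_0\lambda$ lies in $[0,1]$ and is independent of $\tau$. Taking $k$-th moments and comparing with (9), we find

$$\mathbf E^*(U^k)=J_k.$$

Thus $0\le J_k\le1$, and (10) converges for $|t|<1$. The binomial series now gives

$$\mathbf E^*\big(\|v\|^{-d}\,\big|\,\tau=t\big)=\mathbf E^*\big((1-tU)^{-d/2}\big)=\sum_{k=0}^\infty\frac{(\frac d2)_k}{k!}\,J_k\,t^k.$$

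Inserting this and the density of $\tau$ into (23) proves (11). $\square$

### 4.2 Proof of Lemma 2

Put $\psi(h):=(1-G(h))^{m-n}$ and $\sigma:=\frac{n-2}2$, so that $\nu+\sigma=\kappa$.

Fix $a_1,\dots,a_{n-1}$ and project onto the two-dimensional subspace orthogonal to their affine hull. These $n-1$ points are all mapped to $p$. By (6), $a_n$ is mapped to a point $q$ with density $\frac{n-2}{2\pi}(1-\|q\|^2)^{\sigma-1}$ on the unit disc. Moreover, $h$ is the distance $h(p,q)$ from the origin to the line through $p$ and $q$.

The conditional mean of $\psi(h)$ therefore depends only on $\|p\|$, that is, on $\tau$, and Lemma 1 applies. We write the integral over $t$ in (11) as an integral over the unit disc $\mathcal B^2$ by means of $\int_0^1f(t)\,\mathrm dt=\frac1\pi\int_{\mathcal B^2}f(1-\|p\|^2)\,\mathrm dp$. This gives

$$\mathbf E\big(W\psi(h)\big)=\frac{(n-2)\,\delta^{n-2}}{4\pi^2\,\mathrm B(\frac32,\nu)}\int_{\mathcal B^2}\!\int_{\mathcal B^2}\psi(h(p,q))\,(1-\|p\|^2)^{\nu-1}A(1-\|p\|^2)\,(1-\|q\|^2)^{\sigma-1}\,\mathrm dp\,\mathrm dq. \tag{25}$$

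The integrand is non-negative by (10).

Describe the line through $p$ and $q$ by its distance $h\in(0,1)$ and its normal angle $\theta\in[0,2\pi)$. With $z=1-h^2$, let $r\sqrt z$ and $r'\sqrt z$ be the signed positions of $p$ and $q$ on this line, measured from its point nearest to the origin. Then $r,r'\in(-1,1)$ and

$$1-\|p\|^2=z(1-r^2),\qquad 1-\|q\|^2=z(1-r'^2),\qquad \mathrm dp\,\mathrm dq=z^{3/2}\,|r-r'|\,\mathrm dr\,\mathrm dr'\,\mathrm dh\,\mathrm d\theta.$$

For fixed $h>0$ the series $A(z(1-r^2))$ converges uniformly in $r$, so we may integrate it term by term over $r$ and $r'$. For $a>0$ we have

$$\int_{-1}^1\!\int_{-1}^1|r-r'|\,(1-r^2)^{a-1}(1-r'^2)^{\sigma-1}\,\mathrm dr\,\mathrm dr'=\Big(\frac1a+\frac1\sigma\Big)\,\mathrm B\big(\tfrac12,a+\sigma\big). \tag{26}$$

Indeed, write $|r-r'|=r\,\mathrm{sgn}(r-r')+r'\,\mathrm{sgn}(r'-r)$. For the first summand use

$$\int_{-1}^1r\,\mathrm{sgn}(r-r')\,(1-r^2)^{a-1}\,\mathrm dr=\frac{(1-r'^2)^a}{a},$$

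and treat the second in the same way.

For $a=\nu+k$, the right side of (26), multiplied by $n-2$, equals

$$2\,\frac{\kappa+k}{\nu+k}\,\mathrm B\big(\tfrac12,\kappa+k\big)=\frac{2\kappa}{\nu}\,\mathrm B\big(\tfrac12,\kappa\big)\cdot\frac{\nu}{\nu+k}\,\frac{(\kappa+1)_k}{(\kappa+\frac12)_k}.$$

The accompanying power of $z$ has the exponent $(\nu+k-1)+(\sigma-1)+\frac32=\nu+k+\frac{n-3}2$. By (12), equation (25) becomes

$$\mathbf E\big(W\psi(h)\big)=\frac{\delta^{n-2}\,\kappa\,\mathrm B(\frac12,\kappa)}{\pi\,\nu\,\mathrm B(\frac32,\nu)}\int_0^1\psi(h)\,z^\nu P(z)\,z^{(n-3)/2}\,\mathrm dh,$$

again with a non-negative integrand. We substitute $x=G(h)$, for which $\mathrm dx=-(n-1)\,\delta\,z^{(n-3)/2}\,\mathrm dh$ by (7), and insert the result into (8). This is (13). $\square$
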